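\documentclass[a4paper]{article}

\usepackage{amssymb}
\usepackage{amsthm}
\usepackage{amsmath}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{remark}[theorem]{Remark}
\numberwithin{equation}{section}

\newcommand{\F}{\mathcal{F}}
\newcommand{\D}{\mathcal{D}}
\newcommand{\X}{\mathbb{X}}
\newcommand{\Y}{\mathbb{Y}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\Var}{\mathrm{Var}}
\newcommand{\ep}{\epsilon}

\begin{document}

\title{Rate-optimal confidence interval for correlation between latent multifractal intensities}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Kimura and Yoshida \cite{KY} estimated the correlation between the It\^o intensities of two doubly stochastic Poisson processes, and Kimura \cite{Kimura} gave a confidence interval for it.
In this paper, the intensities are correlated log-normal multifractal measures (subcritical Gaussian multiplicative chaos). They are multiplied by an unknown large constant $a_n$ and by unknown positive factors, such as It\^o processes, that are independent of the chaos.
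From the event times in a fixed interval, we construct a closed-form estimator of the correlation $\rho\in(-1,1)$ of the underlying Gaussian fields, and we prove its asymptotic normality after studentization.
The confidence interval has length of order $a_n^{-\kappa/2}(\log a_n)^{1/4}$. We prove that this order is locally minimax, including the logarithm.
The exponent $\kappa\in(1/2,1)$ solves a quadratic equation of Knizhnik--Polyakov--Zamolodchikov type and depends on $\rho$ itself.
The effective sample size is the number of switches between the two event types, which is of smaller order than the number of events.
\end{abstract}

\section{Introduction}

Sample correlations of high frequency financial data tend to vanish as the sampling becomes finer (Epps \cite{Epps}).
Non-synchronicity is one cause, and it is treated by Hayashi and Yoshida \cite{HY} and Barndorff-Nielsen et al.\ \cite{BHLS}.
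At the finest resolution the data are the times of orders or trades, and the quantities that move together are their unobserved intensities.

Kimura and Yoshida \cite{KY} considered counting processes with intensities $a_nX^1$ and $a_nX^2$, where $\X=(X^1,X^2)$ is an It\^o process and the scale $a_n\to\infty$ is unknown.
Their correlation estimator uses the counts in $b_n$ bins and converges at the rate $b_n^{-1/2}$ when $b_n^{5/2}/a_n\to0$.
Kimura \cite{Kimura} estimated its asymptotic variance, which gives a confidence interval and a test to detect the correlation.
Stoltenberg et al.\ \cite{SMZ} proved a general central limit theorem for second difference estimators of this kind.
In these works the intensity is nearly constant on short intervals, so both event streams are informative everywhere.

A standard model for activity that clusters at every time scale is the log-normal multifractal measure (Kahane \cite{Kahane}, Bacry and Muzy \cite{BM}).
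Its multivariate form goes back to Bacry et al.\ \cite{BDM}.
Several estimation methods have been developed:
moment methods based on a small intermittency approximation (Bacry et al.\ \cite{BKM}, and Zarhali et al.\ \cite{ZBM} for the cross parameters),
ratio estimators for one process observed on a grid (Ossiander and Waymire \cite{OW}, Lude\~na and Soulier \cite{LS}),
and estimators of the multifractal spectrum of one Cox process (Ba\"ile et al.\ \cite{BMS}).
We know of no limit theorem and no lower bound for the correlation when only events are observed.
This paper gives both.

Now we define the model.
On the set of intervals $I=[x,x+\ell)$, consider the measure $\nu(dI)=\ell^{-2}\,dx\,d\ell$, which is invariant under translations and dilations.
Let $W=(W^1,W^2)$ be a Gaussian white noise on this set with covariance $\Sigma\otimes\nu$, where $\Sigma=(\Sigma_{\alpha\beta})$ is a $2\times2$ matrix. Let
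\begin{align*}
h_t(y)=W(\{I\ni y:\ e^{-t}<|I|\le1\}),\qquad
\mu^\alpha(dy)=\lim_{t\to\infty}e^{h^\alpha_t(y)-\Sigma_{\alpha\alpha}t/2}\,dy .
\end{align*}
Given $\X$ and $W$, let $\Y=(Y^1,Y^2)$ be independent Poisson random measures with intensity measures
\begin{align}\label{model}
\lambda^\alpha(dy)=a_nX^\alpha_y\,\mu^\alpha(dy)\qquad(\alpha=1,2).
\end{align}
We observe the points of $\Y$ in $[0,1]$. The quantities $a_n$, $\X$ and $\Sigma$ are unknown, and the target is
\begin{align*}
\rho=\Sigma_{12}/\sqrt{\Sigma_{11}\Sigma_{22}} .
\end{align*}
The counting model of \cite{KY,Kimura} is the case $\Sigma=0$.
We treat positive definite $\Sigma$. Then $\rho$ is the correlation of the small scale fluctuations of the two log-intensities, and $\X$ is a nuisance.

In this model non-synchronicity does not disappear as $a_n\to\infty$, because $\mu^1$ and $\mu^2$ are mutually singular.
There is also an Epps effect. If $\Sigma_{11},\Sigma_{22}<1$, then
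\begin{align*}
\frac{E[\mu^1(I)\mu^2(I)]}{\sqrt{E[\mu^1(I)^2]\,E[\mu^2(I)^2]}}\asymp|I|^{(\Sigma_{11}+\Sigma_{22}-2\Sigma_{12})/2}\to0\qquad(|I|\to0).
\end{align*}

For $\theta\in\mathbb{R}^2$, let
\begin{align*}
\zeta(\theta)=d\cdot\theta-\tfrac12\theta^\star\Sigma\theta,\qquad d=(1+\Sigma_{11}/2,\ 1+\Sigma_{22}/2)^\star,
\end{align*}
where $^\star$ denotes transpose, and let
\begin{align}\label{kappa}
\kappa=\min\{\theta_1+\theta_2:\ \zeta(\theta)\ge1\},\qquad v_n=\frac{a_n^{\kappa}}{\sqrt{\log a_n}} .
\end{align}
We always have $1/2<\kappa<1$.
We show that the event type switches about $v_n$ times, that $\rho$ has an explicit confidence interval of length of order $v_n^{-1/2}$, and that no procedure attains a better order, even if $a_n$, $\X$ and the diagonal of $\Sigma$ are known.
No small intermittency approximation is made.

The estimator comes from the scale invariance of $\mu$.
It\^o's formula in the scale variable turns this invariance into an identity for the probabilities that an interval contains few events, and the identity is linear in $\Sigma$.
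For the lower bound, we differentiate with respect to the covariance, as in Kahane's interpolation \cite{Kahane}. For each Gaussian coordinate we then choose, according to the coarser scales, whether a derivative acts on the Gaussian density or on the Poisson likelihood.
The exponential tilting by which we count intervals of given mass is taken from work on the Knizhnik--Polyakov--Zamolodchikov (KPZ) relation \cite{BS,DS}.
Conditioning on the coarse scales to obtain a normal limit follows \cite{OW}.

Section \ref{assumption} contains the assumptions.
Section \ref{result} defines the estimators and states the theorems, which are proved in Section \ref{proof}.
Section \ref{example} gives an example.

\section{Assumptions}\label{assumption}

Let $a_n\to\infty$. The estimators use $b_n$ blocks of length $\delta_n=1/b_n$.
We work under the following conditions.
\begin{itemize}
\item[\bf{[A]}] $\Sigma$ is positive definite, $\Sigma_{11}<2$ and $\Sigma_{22}<2$.
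\item[\bf{[B]}] $\X$ is $(0,\infty)^2$-valued and independent of $W$. Its paths on $[0,1]$ are H\"older continuous of every order less than $1/2$.
\item[\bf{[C]}] $b_n$ is a power of $2$, and $a_n^{\ep_0}\le b_n\le a_n^{1/4}$ for some $\ep_0>0$.
\end{itemize}

\begin{remark}
The condition $\Sigma_{\alpha\alpha}<2$ is necessary and sufficient for $\mu^\alpha\neq0$ \cite{Kahane}.
\end{remark}

\begin{remark}
{\rm[B]} allows every positive It\^o process as in \cite{Kimura} that is independent of $W$, with any dependence between its components.
It also covers the measures of \cite{BM,BDM} with covariance kernel $\Sigma\log^+(L/|y-y'|)$, $L\ge1$.
Indeed, this kernel is the sum of that of $h_\infty$ and a Lipschitz covariance function, and the second part can be put into $\X$.
\end{remark}

\section{Results}\label{result}

Let $D_i=[(i-1)\delta_n,i\delta_n)$. For a function $g$ of $k=(k_1,k_2)\in\{0,1,\dots\}^2$, write
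\begin{align*}
V_i[g]=\int_{D_i}\int_0^{\delta_n}g\big(\Y([x,x+\ell))\big)\,\frac{d\ell}{\ell^2}\,dx,\qquad V[g]=\sum_{i=1}^{b_n-1}V_i[g].
\end{align*}
These are finite when $g$ is bounded and vanishes for $k_1+k_2\le1$.
A condition in the bracket stands for its indicator.
We write $U_n\asymp_pv_n$ if both $U_n/v_n$ and $v_n/U_n$ are $O_p(1)$.

\subsection{$\Sigma$ estimator}

For the diagonal, we define
\begin{align*}
\hat\Sigma_{\alpha\alpha}=\frac{V[k_\alpha\ge2]-Y^\alpha([0,1-\delta_n))}{V[k_\alpha=2]}.
\end{align*}
Let $f(k)=1_{\{k_1\ge1,\,k_2\ge1\}}$ and
\begin{align*}
g_\Sigma(k)=f(k)\Big\{1-\sum_{\alpha=1}^2\big(1_{\{k_\alpha=1\}}+\Sigma_{\alpha\alpha}1_{\{k_\alpha=2\}}\big)+\Sigma_{12}1_{\{k_1=k_2=1\}}\Big\}.
\end{align*}
We define $\hat\Sigma_{12}$ by the linear equation $V[g_{\hat\Sigma}]=0$, in which its coefficient is $V_{11}:=V[k_1=k_2=1]$.

\subsection{Correlation estimator and its variance estimator}

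We define
\begin{align*}
\hat\rho_n=\frac{\hat\Sigma_{12}}{\sqrt{\hat\Sigma_{11}\hat\Sigma_{22}}},\qquad
\hat\Xi_n=\frac{\sum_{i=1}^{b_n-1}V_i[g_{\hat\Sigma}]^2}{\hat\Sigma_{11}\hat\Sigma_{22}V_{11}^2}.
\end{align*}
They depend only on the event times and $b_n$. The proofs show that they are well defined with probability tending to one.
Let $\mathcal{R}_n$ be the number of pairs of consecutive events in $[0,1]$ that have different types.

\subsection{Asymptotic normality and optimality}

\begin{theorem}\label{upper}
Under {\rm[A], [B]} and {\rm[C]}, the following hold.

(a) $\hat\Sigma_{\alpha\alpha}=\Sigma_{\alpha\alpha}+O_p(a_n^{-1/2+\ep})$ for every $\ep>0$ $(\alpha=1,2)$.

(b) $\hat\Xi_n^{-1/2}(\hat\rho_n-\rho)\to^dN(0,1)$.

(c) $\hat\Xi_n^{-1}\asymp_pv_n$ and $\mathcal{R}_n\asymp_pv_n$.

The same is true when the covariance is a sequence $\Sigma_n$ whose limit satisfies {\rm[A]}, with $\rho$, $\kappa$ and $v_n$ computed from $\Sigma_n$.
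\end{theorem}

For fixed $\Sigma$, let $P_{n,u}$ be the law of the data when $\rho$ is replaced by $\rho+uv_n^{-1/2}$ and the diagonal of $\Sigma$ is unchanged.

\begin{theorem}\label{lower}
Assume {\rm[A]} and {\rm[B]}, and let $\X$ be deterministic. There is a constant $C$ such that, for all large $n$,
\begin{align*}
\sup_E|P_{n,u}(E)-P_{n,0}(E)|\le C|u|\qquad(|u|\le1).
\end{align*}
\end{theorem}

\begin{corollary}\label{ci}
Let $0<q<1$, and let $z_q$ be the $(1-q/2)$-quantile of $N(0,1)$.

(a) Under {\rm[A], [B]} and {\rm[C]}, the interval $\hat\rho_n\pm z_q\hat\Xi_n^{1/2}$ has asymptotic coverage $1-q$ and length $\asymp_pa_n^{-\kappa/2}(\log a_n)^{1/4}$ under $P_{n,u}$, uniformly for bounded $u$.

(b) Under the conditions of Theorem \ref{lower}, for each $\ep>0$ there is $u>0$ such that the following hold for large $n$.
Every estimator has error at least $uv_n^{-1/2}/2$ with probability at least $1/2-\ep$ under $P_{n,0}$ or under $P_{n,u}$.
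Every interval with coverage at least $1-q$ under both laws has length at least $uv_n^{-1/2}$ with $P_{n,0}$-probability at least $1-2q-\ep$.
\end{corollary}

\begin{remark}
The optimality concerns the rate. We do not determine the best constant.
\end{remark}

\section{Proof}\label{proof}

\subsection*{Notation and basic estimates}

By conditioning, we may assume that $\X$ is deterministic.
We extend $\X$ by constants outside $[0,1]$ and extend $\lambda$ and $\Y$ to $\mathbb{R}$ by (\ref{model}).
Write $a=a_n$, $b=b_n$, $\delta=\delta_n$ and $A=\log a$.
On $\mathbb{R}^2$, let $|\theta|=|\theta_1|+|\theta_2|$, $z^\theta=z_1^{\theta_1}z_2^{\theta_2}$, $\one=(1,1)^\star$ and $s(\theta)=\theta^\star\Sigma\theta/2$. The unit vectors are $e_1,e_2$.
Positive constants $c,C$ may change from line to line. They do not depend on $n$ or on the intervals involved.

We use the following facts on a chaos measure with variance parameter $2s<2$ in place of $\Sigma_{\alpha\alpha}$ (\cite{Kahane}, \cite[Section 2]{RV}).
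The approximations of the mass of an interval $I$ form a uniformly integrable martingale.
The limit measure has no atoms.
The mass of $I$ is positive and has finite moments of all orders in $(-\infty,1/s)$.
For $1\le p<1/s$ and $|I|\le1$, its $L^p$ norm is at most $C|I|^{1-(p-1)s}$.
By Kahane's convexity inequality, the moment bounds are locally uniform in $s$.

\begin{lemma}\label{exponent}
The minimizer $\pi$ in (\ref{kappa}) satisfies $\pi_1,\pi_2>0$, $1/2<\kappa=|\pi|<1$ and $s(\pi)<1$.
Moreover $\nabla\zeta(\pi)=c_0\one$ with $0<c_0\kappa<1$.
\end{lemma}

\proof
The set $\{\zeta\ge1\}$ is a filled ellipse with $e_1,e_2$ on its boundary. So $\one/2$ is an interior point, and $\kappa<1$.
For $w<1$ we have $\zeta(we_\alpha)-1=(w-1)(1-w\Sigma_{\alpha\alpha}/2)<0$.
Hence the segment from $\one/2$ to $\pi$ does not meet the axes, and $\pi_1,\pi_2>0$.
Then $1=\zeta(\pi)<2\kappa$ and $s(\pi)<\kappa^2<1$ by [A].
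Lagrange's condition gives $\nabla\zeta(\pi)=c_0\one$, and $c_0\kappa=\pi\cdot\nabla\zeta(\pi)=1-s(\pi)$.
\qed

\medskip
If $\zeta(\theta)=1$, then $\zeta(r\theta)=1+(r-1)(1-rs(\theta))$, and in particular $\zeta(\theta/2)>1/2$.
We can therefore fix $\gamma\in(0,1/2)$ and $r\in(1,2)$ such that
\begin{align}\label{choice}
\zeta>1-\gamma\ \text{ at }\ \pi/2,\ e_1/2,\ e_2/2,\qquad rs(\pi)<1,\qquad\zeta(r\pi)>1 .
\end{align}

Let $Z_t(y)=h_t(y)-td$, so that $Ee^{\theta\cdot Z_t(y)}=e^{-t\zeta(\theta)}$.
Exponential tilting by $\pi$ gives, for $w\in\mathbb{R}^2$ and $F\ge0$,
\begin{align}\label{tilt}
EF(w+Z_t(y))=e^{\pi\cdot w-t}\,E\big[e^{-\pi\cdot\mathcal N}F(\mathcal N)\big],\qquad\mathcal N\sim N(w-c_0t\one,\ t\Sigma).
\end{align}

Let $\D_j$ be the set of dyadic subintervals of $[0,1)$ of length $2^{-j}$, and let $t_j=j\log2$.
Let $\F_j$ be generated by the noise on $\{2^{-j}<|I|\le1\}$.
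By dilation invariance,
\begin{align}\label{split}
\lambda^\alpha(dy)=aX^\alpha_ye^{Z^\alpha_{t_j}(y)}\mu^\alpha_{(j)}(dy),
\end{align}
where $\mu_{(j)}$ is independent of $\F_j$ and $\mu_{(j)}(x+2^{-j}\,\cdot)$ has the law of $\mu$.
We also write
\begin{align*}
\bar\mu^\theta_j(dy)=\exp\big(\theta\cdot Z_{t_j}(y)+t_j\zeta(\theta)\big)\,dy .
\end{align*}
This is the approximation of a chaos measure with variance parameter $2s(\theta)$.

For $B=[x,x+2^{-j})$, let $B^*=[x,x+2|B|)$ and $\tilde B=[x-5|B|,x+5|B|]$.
The variable $\Omega_B=W(\{I\supset\tilde B:|I|\le1\})$ has covariance $t_j'\Sigma$ with $t_j-4\le t_j'\le t_j$. Put
\begin{align*}
\Lambda_B^\alpha=a\exp(\Omega^\alpha_B-t_j'd_\alpha).
\end{align*}
Let $O_B$ be the $\gamma$-H\"older norm, including the supremum norm, of $w\mapsto h_{t_j}(x+2^{-j}w)-\Omega_B$ on $[-5,5]$.
This Gaussian process is independent of $\Lambda_B$. Its variance is bounded, and its increments have variance at most $C|w-w'|$.
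By the theorems of Kolmogorov and Fernique, each exponential moment of $O_B$ is bounded uniformly in $B$.
We write $H_B$ for any quantity of the form $Ce^{CO_B}$.

On $\tilde B$, the density in (\ref{split}) lies between $H_B^{-1}\Lambda^\alpha_B$ and $H_B\Lambda^\alpha_B$.
Let $\theta\ge0$ and $|\theta|<\min_\alpha2/\Sigma_{\alpha\alpha}$.
Taking $|B|\asymp|I|$, we obtain $E\mu(I)^\theta\le C|I|^{\zeta(\theta)}$ for $|I|\le2$.
Applying this to $\mu_{(j)}$, we obtain
\begin{align}\label{moment}
E[\lambda(I)^\theta\mid\F_j]\le H_B\Lambda_B^\theta\,(|I|/|B|)^{\zeta(\theta)}\qquad(I\subset\tilde B,\ |I|\le2|B|).
\end{align}
Given $W$, the probability that $I$ contains both types is at most $\lambda(I)^\theta$ for $\theta\in[0,1]^2$.
The probability that $Y^\alpha(I)\ge2$ is at most $\lambda^\alpha(I)^{1+\ep}$ for $\ep\in[0,1]$.

We often use the following finite range property.
Suppose that, for each $B\in\D_j$, a variable is determined by $\F_j$, by the noise on the intervals of length at most $2^{-j}$ that meet $B^*$, and by $\Y|_{B^*}$.
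Then these variables split into four families, each of which is independent given $\F_j$.

Call a family of variables $y_B\ge0$ \emph{dominated} if $y_B\le H_B\Lambda_B^\theta$ for every $\theta$ in a fixed neighbourhood of $\pi$.

\begin{lemma}\label{green}
If $(y_B)$ is dominated and $D$ is dyadic, then $\sum_{B\subset D}Ey_B\le C|D|v_n$, where the sum is over all levels.
The part of the sum with $|B|\ge a^{-\kappa/2}$ is at most $C|D|a^\kappa/A$.
\end{lemma}

\proof
Taking $\theta=\pi+\ep(\pm1,\pm1)$, we have $y_B\le H_B\Lambda_B^\pi e^{-\ep|\log\Lambda_B|}$.
For $B\in\D_j$, independence and (\ref{tilt}) give $Ey_B\le Ca^\kappa2^{-j}Ee^{-\ep|\mathcal N|}$, where $\mathcal N\sim N(w,t_j'\Sigma)$ and $w=(A-c_0t_j')\one$.
If $t_j'<1$, the last expectation is at most $Ce^{-\ep A}$.
Otherwise the density of $\mathcal N$ at $z$ is at most $C/(t_j'+|z-w|^2)\le C(1+|z|^2)/(t_j'+|w|^2)$. In both cases,
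\begin{align*}
Ey_B\le\frac{Ca^\kappa\,2^{-j}}{1+t_j+(A-c_0t_j)^2}.
\end{align*}
Summation gives the first claim. For the second, note that $t_j\le\kappa A/2$ implies $c_0t_j\le A/2$.
\qed

\subsection*{Proof of Theorem \ref{upper}}

Let $g_\alpha(k)=1_{\{k_\alpha\ge2\}}-\Sigma_{\alpha\alpha}1_{\{k_\alpha=2\}}$. For $B\in\D_j$, let
\begin{align*}
T_B&=\int_B\int_0^{|B|}g_\Sigma(\Y([x,x+\ell)))\frac{d\ell}{\ell^2}dx,& m_B&=E[T_B\mid\F_j],\\
T_B^\alpha&=\int_B\int_0^{|B|}g_\alpha(\Y([x,x+\ell)))\frac{d\ell}{\ell^2}dx-\lambda^\alpha(B),& m_B^\alpha&=E[T_B^\alpha\mid\F_j].
\end{align*}
The integrals converge absolutely in $L^1$ by (\ref{moment}), because $\zeta(\one/2)>1$ and $\zeta((1+\ep)e_\alpha)>1$ for small $\ep>0$.
The next lemma contains the cancellation on which the estimators rest.

\begin{lemma}\label{bias}
The family $(m_B^2)$ is dominated. For small $\ep>0$, $(m_B^\alpha)^2\le H_B(\Lambda_B^\alpha)^{1+\ep}$.
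\end{lemma}

\proof
For $T_B$, let $\phi(z)=(1-e^{-z_1})(1-e^{-z_2})$ and take $\theta$ near $\pi/2$.
For $T_B^\alpha$, let $\phi(z)=1-e^{-z_\alpha}$ and take $\theta=(1+\ep)e_\alpha/2$.
In both cases $\phi(z)\le z^\theta$, and $\zeta(\theta)>1-\gamma$ by (\ref{choice}).
Let $\psi(z)$ be the mean of $g_\Sigma$, respectively $g_\alpha$, at independent Poisson variables with means $z_1,z_2$.
Direct differentiation shows
\begin{align}\label{generator}
\psi=\phi-\sum_\beta z_\beta\partial_\beta\phi+\frac12\sum_{\beta,\beta'}\Sigma_{\beta\beta'}z_\beta z_{\beta'}\partial_\beta\partial_{\beta'}\phi .
\end{align}
The functions $z_\beta\partial_\beta\phi$, $z_\beta z_{\beta'}\partial_\beta\partial_{\beta'}\phi$ and $z_\beta\partial_\beta\psi$ are bounded in absolute value by $C\phi$.

Fix $z\in(0,\infty)^2$. Let $h'_\tau(w)=W(\{I\ni w:1<|I|\le e^\tau\})$ and
\begin{align*}
M^\beta_\tau=\int_0^1e^{h'^\beta_\tau(w)-\Sigma_{\beta\beta}\tau/2}\mu^\beta(dw),\qquad L^\beta_\tau=z_\beta e^{-\tau}M_\tau^\beta .
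\end{align*}
By dilation invariance, $L_\tau$ has the law of $(z_\beta\mu^\beta([0,e^{-\tau})))_{\beta=1,2}$. Hence $EL_\tau^\theta\le Cz^\theta e^{-\tau\zeta(\theta)}$.
Given $\mu$, $M$ is a continuous martingale.
For $w,w'\in[0,1]$, the bracket of $h'^\beta(w)$ and $h'^{\beta'}(w')$ has derivative $\Sigma_{\beta\beta'}(1-e^{-\tau}|w-w'|)$. Therefore
\begin{align*}
d\langle M^\beta,M^{\beta'}\rangle_\tau=\Sigma_{\beta\beta'}M_\tau^\beta M_\tau^{\beta'}(1-\vartheta^{\beta\beta'}_\tau e^{-\tau})\,d\tau,\qquad0\le\vartheta^{\beta\beta'}_\tau\le1 .
\end{align*}
It\^o's formula and (\ref{generator}) yield
\begin{align*}
\frac{d}{d\tau}\big\{e^\tau E\phi(L_\tau)\big\}=e^\tau E\psi(L_\tau)+O(E\phi(L_\tau)).
\end{align*}
In the first case $e^\tau E\phi(L_\tau)\to0$, since $\phi(z)\le z^{\one/2}$.
In the second case $e^\tau E\phi(L_\tau)\to z_\alpha$, since $|\phi(z)-z_\alpha|\le z_\alpha^{1+\ep}$.
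Denote the limit by $J(z)$. Integration gives
\begin{align}\label{identity}
\Big|\int_0^\infty e^\tau E\psi(L_\tau)\,d\tau-J(z)\Big|\le Cz^\theta .
\end{align}

The conditional mean of the double integral in $T_B$ or $T^\alpha_B$ is
\begin{align*}
2^j\int_B\int_0^\infty e^\tau E[\psi(\lambda(I_{x,\tau}))\mid\F_j]\,d\tau\,dx,\qquad I_{x,\tau}=[x,x+2^{-j}e^{-\tau}).
\end{align*}
On $I_{x,\tau}$, replace the density in (\ref{split}) by its value $z(x)$ at $x$.
This changes $\log\lambda(I_{x,\tau})$ by at most $C(1+O_B)e^{-\gamma\tau}$.
By the bound on $z_\beta\partial_\beta\psi$, the total error is at most
\begin{align*}
H_B\Lambda_B^\theta\int_0^\infty e^{\tau(1-\gamma-\zeta(\theta))}d\tau\le H_B\Lambda_B^\theta .
\end{align*}
After the replacement, (\ref{identity}) applies with $z=z(x)$.
The term $2^j\int_BJ(z(x))dx$ is $0$ in the first case and $E[\lambda^\alpha(B)\mid\F_j]$ in the second.
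Thus $|m_B|$, respectively $|m_B^\alpha|$, is at most $H_B\Lambda_B^\theta$.
\qed

\medskip
Let $B_-,B_+$ be the halves of $B\in\D_j$, and put
\begin{align*}
U_B&=T_B-T_{B_-}-T_{B_+},\qquad\xi_B=U_B-E[U_B\mid\F_j],\\
\eta_B&=m_{B_-}+m_{B_+}-E[m_{B_-}+m_{B_+}\mid\F_j].
\end{align*}
Here $U_B$ is the integral of $g_\Sigma(\Y(I))$ over
\begin{align*}
\mathcal W_B=\{[x,x+\ell):\ x\in B,\ |B|/2<\ell\le|B|\},\qquad\nu(\mathcal W_B)=1 .
\end{align*}
In particular $|U_B|\le Cf(\Y(B^*))$.
Since $\xi_B+\eta_B=U_B+m_{B_-}+m_{B_+}-m_B$, telescoping gives, in $L^1$,
\begin{align}\label{tree}
S_D:=T_D-m_D=\sum_{B\subset D}(\xi_B+\eta_B)\qquad(D\text{ dyadic}).
\end{align}

\begin{lemma}\label{moments}
(a) $ES_D^2\le C|D|v_n$ for every dyadic $D$.

(b) Let $D$ be an interval that is a union of elements of $\D_j$, and let $F_D=\int_D\int_0^{2^{-j}}f(\Y([x,x+\ell)))\ell^{-2}d\ell\,dx$. For every $\ep>0$,
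\begin{align*}
E\Big|\sum_{B\in\D_j,\,B\subset D}S_B\Big|^{2r}+EF_D^r\le Ca^\ep\big(a^{\kappa r}|D|^{\zeta(r\pi)-\ep}+a^\kappa|D|\big).
\end{align*}
\end{lemma}

\proof
(a) The $\eta_B$ of different levels are orthogonal.
By the finite range property and Lemmas \ref{green} and \ref{bias},
\begin{align}\label{eta}
E\Big(\sum_{B\subset D}\eta_B\Big)^2\le C\sum_{B\subset D}Em_B^2\le C|D|v_n .
\end{align}

Next let $B\in\D_j$ and $B'\in\D_{j+l}$ with $l\ge0$.
If $B'^*\not\subset\tilde B$, then $\xi_B$ and $\xi_{B'}$ are independent given $\F_{j+l}$, so they are uncorrelated.
There remain at most $C2^l$ intervals $B'$. For them we use
\begin{align*}
E[\xi_B\xi_{B'}\mid\F_j]=E[(U_B-1)\xi_{B'}\mid\F_j].
\end{align*}
Divide $B^*$ into eight equal parts. Let $F_\alpha$ be the event that some part has at most two points of type $\alpha$.
Every interval in $\mathcal W_B$ contains a whole part, and $g_\Sigma(k)=1$ for $k_1,k_2\ge3$.
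Hence $U_B=1$ outside $F_1\cup F_2$.
The negative moments of $\mu$ give $P(F_\alpha\mid\F_j)\le H_B(\Lambda_B^\alpha)^{-K}$ for each $K>0$.
By H\"older's inequality with exponents $1/\ep$ and $1/(1-\ep)$, and by (\ref{moment}),
\begin{align*}
E[1_{F_\alpha}|\xi_{B'}|\mid\F_j]\le H_B(\Lambda_B^\alpha)^{-K\ep}\big(\Lambda_B^{\theta'}2^{-l\zeta(\theta')}\big)^{1-\ep}\qquad(\theta'\ge0,\ |\theta'|\le1).
\end{align*}
Since $\partial_\alpha\zeta(\pi)=c_0>0$, there is $\ep'\in(0,1-\kappa)$ with $\zeta(\pi+\ep'e_\alpha)>1$.
Take $K=\ep'/\ep$ and $\theta'=(\theta+\ep'e_\alpha)/(1-\ep)$.
If $\ep$ is small and $\theta$ is near $\pi$, then $|\theta'|\le1$ and $(1-\ep)\zeta(\theta')>1$.
So the sum over $B'$ and $l$ is at most $H_B\Lambda_B^\theta$.
Thus $\sum_l\sum_{B'}|E[\xi_B\xi_{B'}\mid\F_j]|$ is dominated, and Lemma \ref{green} gives $E(\sum_{B\subset D}\xi_B)^2\le C|D|v_n$.

(b) Choose $\theta$ near $\pi$ with $\zeta(\theta)>1$.
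For $l\ge j$, let $\sum^{(l)}$ denote the sum over $B\in\D_l$ with $B\subset D$, and put $\Theta_l=\sum^{(l)}H_B\Lambda_B^\theta$.
Rosenthal's inequalities for bounded variables, applied given $\F_l$, show
\begin{align*}
E\Big|\sum\nolimits^{(l)}\xi_B\Big|^{2r}+E\Big(\sum\nolimits^{(l)}f(\Y(B^*))\Big)^r\le CE[\Theta_l^r+\Theta_l].
\end{align*}
Symmetrization, Khintchine's inequality and Lemma \ref{bias} show
\begin{align*}
E\Big|\sum\nolimits^{(l)}\eta_B\Big|^{2r}\le CE\Big(\sum\nolimits^{(l+1)}m_B^2\Big)^r\le CE\Theta_{l+1}^r .
\end{align*}
We have $E\Theta_l\le Ca^{|\theta|}2^{-l(\zeta(\theta)-1)}|D|$ and
\begin{align*}
\Theta_l\le a^{|\theta|}2^{-l(\zeta(\theta)-1)}\,\bar\mu_l^\theta(D)\max_{B\in\D_l}H_B .
\end{align*}
The maximum has $L^K$ norm at most $C2^{l/K}$.
Let $K$ be large and $1/r'=1/r-1/K$. Then $r's(\theta)<1$, and H\"older's inequality gives
\begin{align*}
\|\Theta_l\|_r\le Ca^{|\theta|}2^{-l(\zeta(\theta)-1-1/K)}|D|^{1-(r'-1)s(\theta)}.
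\end{align*}
For large $K$ these bounds decay geometrically in $l$, so we can add the levels by Minkowski's inequality.
Finally, $|\theta|$ and $r\{1-(r'-1)s(\theta)\}$ are as close as we wish to $\kappa$ and $\zeta(r\pi)$.
\qed

\medskip
We turn to lower bounds for the variance and the denominators.
Fix a large even integer $M$, to be chosen in Lemma \ref{nondegenerate}.
Call a dyadic interval \emph{good} if each of its $M$ equal parts has $\lambda^1$-mass and $\lambda^2$-mass in $[1/L,L]$.
Let $Q_n$ be the largest number of disjoint good intervals in $[0,1/2)$ with length at most $\delta$.

\begin{lemma}\label{good}
For each $M$ there is $L$ such that $v_n/Q_n=O_p(1)$.
\end{lemma}

\proof
Let $\mathcal J=\{j:A\le c_0t_j\le A+\sqrt A\}$.
Then $\#\mathcal J\asymp\sqrt A$, and $2^{-j}\le a^{-\kappa}\le\delta$ for $j\in\mathcal J$.
For such $j$ and $B\in\D_j$, let
\begin{align*}
E_B=\Big\{\sup_{y\in B}|A\one+Z_{t_j}(y)|\le L_0\Big\},\qquad N_j=\sum_{B\in\D_j,\,B\subset[0,1/2)}1_{E_B}.
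\end{align*}

Fix a level $i$.
For $y\in B$, write $Z_{t_j}(y)=Z_{t_i}(y)+Z'+R(y)$, where $Z'$ is formed from the noise on $\{I\supset B:|I|\le2^{-i}\}$.
It has the law of $Z_t(0)$ for some $t$ with $|t-(t_j-t_i)|\le1$.
The three terms are independent.
As for $O_B$, we can choose $L_0$, independently of $i$, $j$ and $B$, such that $P(\sup_B|R|\le L_0-2)\ge1/2$.

Almost surely, for large $n$, $Z_{t_i}$ is bounded by $\sqrt A$ on $[0,1]$ and oscillates by at most $1$ on each $B$.
Let $x$ be the left endpoint of $B$. We apply (\ref{tilt}) to $Z'$, with $w=A\one+Z_{t_i}(x)$ and the indicator of the unit ball.
The normal vector has mean $O(\sqrt A)$ and covariance of order $A$, so
\begin{align*}
P(E_B\mid\F_i)\ge c\,a^\kappa A^{-1}2^{i-j}e^{\pi\cdot Z_{t_i}(x)}
\end{align*}
with $c$ independent of $i$. Consequently,
\begin{align}\label{liminf}
\liminf_{n\to\infty}v_n^{-1}\sum_{j\in\mathcal J}E[N_j\mid\F_i]\ge c\,\bar\mu_i^\pi([0,1/2))\quad\text{a.s.}
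\end{align}

For $i<l\le j$ and $D\in\D_l$, (\ref{tilt}) also gives
\begin{align*}
\sum_{B\in\D_j,\,B\subset D}P(E_B\mid\F_l)\le\frac{H_D\Lambda_D^\pi}{1+j-l}\le\frac{Cl}{A}H_D\Lambda_D^\pi .
\end{align*}
The difference $E[N_j\mid\F_l]-E[N_j\mid\F_{l-1}]$ is the sum of the left sides over $D\subset[0,1/2)$, centred given $\F_{l-1}$.
We have $E(H_D\Lambda_D^\pi)^r\le Ca^{\kappa r}2^{-l\zeta(r\pi)}$.
By the finite range property and the von Bahr--Esseen inequality,
\begin{align*}
\Big\|\sum_{j\in\mathcal J}(N_j-E[N_j\mid\F_i])\Big\|_r\le Cv_n\sum_{l>i}l\,2^{-l(\zeta(r\pi)-1)/r}.
\end{align*}
As $i\to\infty$, the last sum tends to $0$, while the right side of (\ref{liminf}) has an a.s.\ positive limit.
Therefore $v_n/\sum_{j\in\mathcal J}N_j=O_p(1)$.

Let $E_B'$ be the event that both components of $\mu_{(j)}$ give each of the $M$ parts of $B$ a mass in $[1/L_1,L_1]$.
It is independent of $\F_j$, and for large $L_1$ it has a fixed probability $p>0$.
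For a suitable $L$, the interval $B$ is good on $E_B\cap E_B'$.
At each level, $\sum_B1_{E_B}(1_{E_B'}-p)$ has second moment at most $CEN_j\le Ca^\kappa$.
So there are at least $p\sum_jN_j-o_p(v_n)$ good intervals.

If $B'\subsetneq B$ are good, then $\lambda^1(B')\le\lambda^1(B)-1/L$.
Hence a nested chain of good intervals has at most $ML^2$ members.
The good intervals thus split into at most $ML^2$ families of disjoint intervals.
\qed

\begin{lemma}\label{nondegenerate}
Let $G=V[g_\Sigma]$. If $M$ is large, then $\Var(G\mid W)\ge cQ_n$.
Moreover $V_{11}$, $V[f]$ and $\mathcal R_n$ are all $\asymp_pv_n$.
\end{lemma}

\proof
Condition on $W$ and take $Q_n$ disjoint good intervals.
For such an interval $B$, let $P_1,\dots,P_M$ be its parts, $m=M/2$, and $B^\circ=B\setminus(P_1\cup P_M)$.
Call $B$ \emph{shielded} if $P_1$ and $P_M$ each contain at least three points of each type.
This has probability at least $c$.

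Reveal the points in all the end parts, and then all points outside the sets $B^\circ$ of the shielded intervals.
An interval that meets such a $B^\circ$ and is not contained in $B$ contains $P_1$ or $P_M$, so $g_\Sigma=1$ on it.
Hence $G$ is a known quantity plus the sum, over shielded $B$, of the conditionally independent variables
\begin{align*}
G_B=\int_{\{I\subset B\}}g_\Sigma(\Y(I))\,\nu(dI).
\end{align*}

We compare two events, each of conditional probability at least $c$.
In the first, $B^\circ$ is empty.
In the second, $B^\circ$ contains three points of type 1 in $P_{m-1}$, three points of type 2 in $P_{m+1}$, and nothing else.
Only intervals meeting $P=P_{m-1}\cup P_m\cup P_{m+1}$ are affected.
Among them, those shorter than one part give $g_\Sigma=0$ in both cases.
The longer ones with an endpoint in $P\cup P_1\cup P_M$ have $\nu$-measure at most $10$.
The others satisfy $P\subset I\subset B^\circ$. They give $g_\Sigma=0$ in the first case and $g_\Sigma=1$ in the second, and their $\nu$-measure is $\log\{m(m+1)/(3M-6)\}$.
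For large $M$, the values of $G_B$ on the two events therefore differ by at least $1$.
So the conditional variance of $G_B$ is at least $c$, and the first claim follows.

Given $W$, independently and with probability at least $c$, each of the $Q_n$ intervals contains exactly one point of each type, both in $B^\circ$.
It then contributes at least $M^{-2}$ to $V_{11}$ and at least $1$ to $\mathcal R_n$.
Chebyshev's inequality and Lemma \ref{good} give the lower bounds.

For the upper bounds, $V_{11}\le V[f]\le\sum_Bf(\Y(B^*))$.
Also $\mathcal R_n\le\sum_Bf(\Y(B))$, because different pairs of consecutive events have different smallest dyadic intervals containing them.
By (\ref{moment}) and Lemma \ref{green}, these sums have mean at most $Cv_n$.
\qed

\medskip
\noindent\emph{Proof of (a).}
The decomposition (\ref{tree}) holds for $T_D^\alpha$ as well.
Indeed, $\lambda^\alpha$ cancels in $U_B$, and $\lambda^\alpha(D)-E[\lambda^\alpha(D)\mid\F_j]\to0$ in $L^1$.
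By (\ref{moment}) and Lemma \ref{bias}, the sum over level $j$ has second moment at most $Ca^{1+\ep}2^{-j(\zeta((1+\ep)e_\alpha)-1)}$.
Hence $\|T^\alpha_D\|_2\le Ca^{(1+\ep)/2}$ for all dyadic $D$. Since
\begin{align*}
V[g_\alpha]-\lambda^\alpha([0,1-\delta))=T^\alpha_{[0,1)}-T^\alpha_{D_b}+O(b)
\end{align*}
and $(Y^\alpha-\lambda^\alpha)([0,1-\delta))=O_p(a^{1/2})$, we obtain
\begin{align*}
(\hat\Sigma_{\alpha\alpha}-\Sigma_{\alpha\alpha})\,V[k_\alpha=2]=O_p(a^{(1+\ep)/2}).
\end{align*}

It remains to show $(a/A)/V[k_\alpha=2]=O_p(1)$.
Consider the gaps between consecutive points of $Y^\alpha$ in $[0,1/2)$.
Their number $K_n$ is $\asymp_pa$, and at most $b$ of them are longer than $\delta/2$.
The probability that some gap is shorter than $\ell$ is at most $Ca^{1+\ep}\ell^{\zeta((1+\ep)e_\alpha)-1}$.
So, with probability tending to one, all gaps exceed $a^{-C}$.

Call a gap of length $w\le\delta/2$ \emph{tight} if it has two neighbouring gaps, both of length at least $w/2$.
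The intervals that cover a tight gap and extend it by less than $w/2$ on each side contribute at least $1/16$ to $V[k_\alpha=2]$.
Start from any gap of length at most $\delta/2$, and move to a neighbour of less than half the length as long as possible.
Within $CA$ steps we stop at a tight gap or at one of the two outermost gaps.
Hence there are at least $(K_n-b)/(CA)-2$ tight gaps. This proves (a).

\medskip
\noindent\emph{Proof of (b) and (c).}
Fix $\varsigma\in(1/4,\kappa/2)$ and let $j_n=\lfloor\varsigma\log_2a\rfloor$.
We call the elements of $\D_{j_n}$ cells. By [C], $b2^{-j_n}\to0$.
For a dyadic $D$ of level at most $j_n$, (\ref{tree}) gives
\begin{align*}
T_D=\sum_{\text{cells }B\subset D}S_B+R_D,\qquad R_D=m_D+\sum_{B\subset D,\ |B|>2^{-j_n}}(\xi_B+\eta_B).
\end{align*}
We use $|\xi_B|\le C$, the argument for (\ref{eta}), and the second claim of Lemma \ref{green}. They give
\begin{align*}
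ER_D^2\le C|D|(a^{2\varsigma}+a^\kappa/A)=|D|\,o(v_n).
\end{align*}

For $i<b$, let $S_i'$ be the sum of $S_B$ over the cells in $D_i$ except the last three.
Given $\F_{j_n}$, the $S_i'$ are independent and centred.
By Lemma \ref{moments} (a) and the finite range property, a sum of $S_B$ over any set of cells has second moment at most $Cv_n$ times their total length.
The unused cells have total length at most $3b2^{-j_n}+\delta\to0$.
We have $V_i[g_\Sigma]=T_{D_i}$ and $G=T_{[0,1)}-T_{D_b}+O(b)$, where $b^2=o(v_n)$. Therefore
\begin{align}\label{approx}
E\Big(G-\sum_{i<b}S_i'\Big)^2+\sum_{i<b}E\big(V_i[g_\Sigma]-S_i'\big)^2=o(v_n).
\end{align}

Let $\Gamma_n=\sum_{i<b}E[S_i'^2\mid\F_{j_n}]$. Then $E\Gamma_n\le Cv_n$.
By (\ref{approx}) and Lemma \ref{nondegenerate},
\begin{align*}
\Gamma_n^{1/2}\ge\Var(G\mid\F_{j_n})^{1/2}-o_p(v_n^{1/2})\ge cE[Q_n\mid\F_{j_n}]^{1/2}-o_p(v_n^{1/2}).
\end{align*}
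Markov's inequality gives $Q_n=O_p(1)E[Q_n\mid\F_{j_n}]$, so $\Gamma_n\asymp_pv_n$ by Lemma \ref{good}.
Lemma \ref{moments} (b) with a small $\ep$, together with $b\ge a^{\ep_0}$ and $\zeta(r\pi)>1$, gives
\begin{align*}
\sum_{i<b}\big(E|S_i'|^{2r}+EV_i[f]^r\big)\le Ca^\ep\big(a^{\kappa r}b^{1-\zeta(r\pi)+\ep}+a^\kappa\big)=o(v_n^r).
\end{align*}
Given $\F_{j_n}$, we apply Lyapunov's theorem to $\sum S_i'$ and the von Bahr--Esseen inequality to $\sum S_i'^2-\Gamma_n$.
With (\ref{approx}), we obtain
\begin{align}\label{clt}
\frac{G}{\Gamma_n^{1/2}}\to^dN(0,1),\qquad\frac{\sum_{i<b}V_i[g_\Sigma]^2}{\Gamma_n}\to^p1,\qquad\max_{i<b}V_i[f]=o_p(v_n).
\end{align}

Since $\kappa<1$, (a) gives $\hat\Sigma_{\alpha\alpha}-\Sigma_{\alpha\alpha}=o_p(v_n^{-1/2})$.
The equation $V[g_{\hat\Sigma}]=0$ and Lemma \ref{nondegenerate} then yield
\begin{align*}
\hat\Sigma_{12}-\Sigma_{12}=-\frac{G}{V_{11}}+o_p(v_n^{-1/2}),\qquad
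\hat\rho_n-\rho=-\frac{G}{V_{11}\sqrt{\hat\Sigma_{11}\hat\Sigma_{22}}}+o_p(v_n^{-1/2}).
\end{align*}
In particular $|g_{\hat\Sigma}-g_\Sigma|\le O_p(v_n^{-1/2})f$, and
\begin{align*}
\sum_{i<b}\big(V_i[g_{\hat\Sigma}]-V_i[g_\Sigma]\big)^2\le O_p(v_n^{-1})\,V[f]\max_{i<b}V_i[f]=o_p(v_n).
\end{align*}
Hence $\hat\Xi_n=(1+o_p(1))\Gamma_n/(\hat\Sigma_{11}\hat\Sigma_{22}V_{11}^2)$.
Now (b) and (c) follow from (\ref{clt}) and Lemma \ref{nondegenerate}.

Finally, let $\Sigma_n\to\Sigma$.
The quantities $\pi$, $\kappa$ and $c_0$ are continuous in $\Sigma$, and all auxiliary parameters were chosen through strict inequalities.
So all the estimates above hold uniformly near $\Sigma$.
For (\ref{liminf}), realize the noise as $\Sigma_n^{1/2}W^0$ with one standard noise $W^0$.
For fixed $i$, $Z_{t_i}$ then converges uniformly, and (\ref{liminf}) holds with the right side computed from $\Sigma$.
The rest of the proof is unchanged.
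\qed

\subsection*{Proof of Theorem \ref{lower}}

In this proof $B$ runs over the dyadic intervals of length at most $1$ in $[-1,1)$.
The sets $\mathcal W_B$ are disjoint and carry all the noise that affects $[0,1]$.
Lemma \ref{green} applies to $[-1,0)$ by translation.

First we introduce coordinates.
Let $\mathsf v_y\in L^2(\nu)$ be the indicator of $\{I\in\mathcal W_B:y\in I\}$.
It vanishes unless $y\in B^*$. Also $\|\mathsf v_y\|\le1$ and $\|\mathsf v_y-\mathsf v_{y'}\|^2\le2|y-y'|/|B|$.
Orthonormalize these vectors along the points of successive bisection of $B^*$, and call the result $\mathsf e_{B,1},\mathsf e_{B,2},\dots$.
Then $\varphi_{B,i}(y)=\langle\mathsf v_y,\mathsf e_{B,i}\rangle$ satisfies
\begin{align}\label{tail}
\sum_{i>m}\varphi_{B,i}(y)^2\le\frac{C}{m+1}1_{B^*}(y)\qquad(m=0,1,\dots).
\end{align}
Write $\iota=(B,i)$. The vectors $\omega_\iota=W(\mathsf e_\iota)$ are independent $N(0,\Sigma)$, and $h_{t_j}=\sum_{|B|>2^{-j}}\sum_i\omega_{B,i}\varphi_{B,i}$ on $[0,1]$.

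For the moment, keep only the finitely many $\iota$ with $|B|>2^{-J}$ and $i\le K$. Let the intensities on $[0,1]$ be
\begin{align}\label{truncated}
\lambda^\alpha(dy)=aX_y^\alpha\prod_\iota\exp\big(\omega_\iota^\alpha\varphi_\iota(y)-\Sigma_{\alpha\alpha}\varphi_\iota(y)^2/2\big)\,dy .
\end{align}
Let $F$ be a function of the data with $|F|\le1$, and let $\Phi(\omega)=E[F\mid\omega]$.
This function does not involve $\Sigma_{12}$. It is smooth, and its derivatives grow at most exponentially.
Write $\partial_\iota^\alpha=\partial/\partial\omega^\alpha_\iota$ and $\tilde Y^\alpha=Y^\alpha-\lambda^\alpha$.
Differentiating the Poisson likelihood and the Gaussian density, we have
\begin{align}\label{heat}
\partial^\alpha_\iota\Phi=E[F\,\tilde Y^\alpha(\varphi_\iota)\mid\omega],\qquad\frac{d}{d\Sigma_{12}}EF=\sum_\iota E[\partial^1_\iota\partial_\iota^2\Phi].
\end{align}
Let $\hat\omega_\iota=\Sigma^{-1}\omega_\iota$.
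If $\chi$ is bounded and does not depend on $\omega_\iota$, Gaussian integration by parts gives three expressions for the same term:
\begin{align}\label{ibp}
E[\chi\,\partial^1_\iota\partial^2_\iota\Phi]
=E[\chi\,(\hat\omega_\iota^1\hat\omega_\iota^2-(\Sigma^{-1})_{12})\Phi]
=E[\chi\,\hat\omega_\iota^2\,\partial^1_\iota\Phi]
=E[\chi\,\hat\omega_\iota^1\,\partial^2_\iota\Phi].
\end{align}

We choose among them as follows.
Let $\bar\lambda_B^\alpha$ be the conditional mean of $\lambda^\alpha(B^*\cap[0,1])$ given the coordinates of all intervals longer than $B$. Let $\bar\lambda_B=\min_\alpha\bar\lambda_B^\alpha$.
For $\iota=(B,i)$, put $\chi_\iota^0=1$ if $i\le\bar\lambda_B^{1/2}$.
Otherwise put $\chi^\alpha_\iota=1$ for the first $\alpha$ that attains the minimum.
The other two of $\chi^0_\iota,\chi^1_\iota,\chi^2_\iota$ are zero.
By (\ref{heat}) and (\ref{ibp}), $dEF/d\Sigma_{12}=E[F(\mathcal S^0+\mathcal S^1+\mathcal S^2)]$, where
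\begin{align*}
\mathcal S^0&=\sum_\iota\chi^0_\iota\big(\hat\omega_\iota^1\hat\omega_\iota^2-(\Sigma^{-1})_{12}\big),\\
\mathcal S^1&=\tilde Y^1\Big(\sum_\iota\chi^1_\iota\hat\omega^2_\iota\varphi_\iota\Big),\qquad
\mathcal S^2=\tilde Y^2\Big(\sum_\iota\chi^2_\iota\hat\omega^1_\iota\varphi_\iota\Big).
\end{align*}

Order the coordinates from coarse to fine.
Then $\mathcal S^0$ is a sum of martingale differences, so $E(\mathcal S^0)^2\le C\sum_BE\lfloor\bar\lambda_B^{1/2}\rfloor$.
Next,
\begin{align*}
E(\mathcal S^1)^2=E\int_0^1\Big(\sum_\iota\chi^1_\iota\hat\omega^2_\iota\varphi_\iota(y)\Big)^2\lambda^1(dy).
\end{align*}
Since $E[\hat\omega_\iota\omega_\iota^\star]$ is the identity matrix, $\hat\omega^2_\iota$ is independent of $\omega^1_\iota$.
For $\alpha=1$, each factor of the product in (\ref{truncated}) is a function of $\omega_\iota^1$ with mean one.
Integrating out the coordinates from fine to coarse, we see that all cross terms vanish. By (\ref{tail}),
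\begin{align*}
E(\mathcal S^1)^2=(\Sigma^{-1})_{22}\sum_\iota E\Big[\chi_\iota^1\int_0^1\varphi_\iota^2\,d\lambda^1\Big]\le C\sum_BE\Big[\frac{\bar\lambda_B}{\lfloor\bar\lambda_B^{1/2}\rfloor+1}\Big].
\end{align*}
The same bound holds for $\mathcal S^2$. Therefore
\begin{align}\label{fisher}
\Big|\frac{d}{d\Sigma_{12}}EF\Big|^2\le C\sum_BE\min(\bar\lambda_B,\bar\lambda_B^{1/2}).
\end{align}
The total variation distance between the two truncated models is thus bounded by the integral, over $\Sigma_{12}$, of the square root of the right side.

Let $K\to\infty$. For $B$ of level $j$, $\bar\lambda^\alpha_B$ converges in $L^1$ to $E[\lambda^\alpha(B^*\cap[0,1])\mid\F_j]$ of the full model, which is at most $H_B\Lambda_B^\alpha$.
Dominated convergence allows us to pass to the limit in the integral.
For $\theta\ge0$ with $1/2\le|\theta|\le1$, the limit satisfies
\begin{align*}
\min(\bar\lambda_B,\bar\lambda_B^{1/2})\le\bar\lambda_B^{|\theta|}\le H_B\Lambda_B^\theta .
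\end{align*}
By Lemma \ref{exponent}, these $\theta$ form a neighbourhood of $\pi$.
So Lemma \ref{green} bounds the limit of the right side of (\ref{fisher}) by $Ca^{\kappa'}/\sqrt A$, where $\kappa'$ is the exponent at the current value of $\Sigma_{12}$.
The bound is uniform in $J$ and locally uniform in $\Sigma_{12}$.

Minimizing a linear function over an ellipse gives
\begin{align}\label{explicit}
\kappa=\one^\star\Sigma^{-1}d-\sqrt{(\one^\star\Sigma^{-1}\one)(d^\star\Sigma^{-1}d-2)},
\end{align}
which is smooth in $\Sigma$ under [A].
Since $Av_n^{-1/2}\to0$, we have $a^{\kappa'}\le Ca^\kappa$ on the range of integration, whose length is at most $C|u|v_n^{-1/2}$.
The integral is therefore at most $C|u|$.
As $K\to\infty$ and then $J\to\infty$, the Laplace functionals of the truncated point processes converge to that of $\Y$, so their laws converge weakly.
The total variation distance is lower semicontinuous under weak convergence, and the theorem follows.
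\qed

\subsection*{Proof of Corollary \ref{ci}}

By (\ref{explicit}), a change of $\rho$ by $O(v_n^{-1/2})$ multiplies $v_n$ by $1+o(1)$.
So (a) follows from the last sentence of Theorem \ref{upper}.

For (b), take $u\in(0,1]$ with $Cu\le\ep$ in Theorem \ref{lower}.
An estimator cannot be closer than $uv_n^{-1/2}/2$ to both parameter values, so its two error probabilities add up to at least $1-\ep$.
An interval with the stated coverage contains both values with $P_{n,0}$-probability at least $1-2q-\ep$.
\qed

\section{Example}\label{example}

Let $\X$ be a pair of correlated geometric Brownian motions, as in the simulation study of \cite{Kimura}, independent of $W$. Then [B] holds.
Let $\Sigma_{11}=\Sigma_{22}=\sigma^2\in(0,2)$.
By symmetry $\pi=(\kappa/2,\kappa/2)$, and $\kappa$ is the smaller root of
\begin{align*}
\Big(1+\frac{\sigma^2}{2}\Big)\kappa-\frac{1+\rho}{2}\,\frac{\sigma^2}{2}\kappa^2=1,
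\end{align*}
that is,
\begin{align*}
\kappa=\frac{2}{1+\sigma^2/2+\sqrt{1-\rho\sigma^2+\sigma^4/4}} .
\end{align*}
At $\rho=1$ the left side of the equation is the quadratic of the one-dimensional KPZ relation, and its smaller root is $1$.

\begin{table}[ht]
\centering
\caption{The exponent $\kappa$; the optimal length is of order $a_n^{-\kappa/2}(\log a_n)^{1/4}$}\label{table}
\begin{tabular}{rrrr}
\hline
$\sigma^2$ & $\rho=-0.7$ & $\rho=0$ & $\rho=0.7$\\
\hline
0.2 & 0.921 & 0.950 & 0.984\\
0.5 & 0.820 & 0.877 & 0.955\\
1.0 & 0.691 & 0.764 & 0.892\\
\hline
\end{tabular}
\end{table}

Table \ref{table} lists values of this formula.
The exponent is increasing in $\rho$, so a negative correlation is polynomially harder to estimate than a positive one of the same size.
By Theorem \ref{upper} (a), the marginal parameters do not suffer such a polynomial loss.
For $\sigma^2=1$ and $\rho=0$ we have $\kappa=3-\sqrt5$, and the smallest detectable correlation is of order $a_n^{-(3-\sqrt5)/2}(\log a_n)^{1/4}$.

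The estimators need no numerical integration.
Let $y_1<y_2<\cdots$ be the pooled event times.
For $i<j$, the intervals that contain exactly $y_i,\dots,y_j$ have $\nu$-measure
\begin{align*}
\log\frac{(y_j-y_{i-1})(y_{j+1}-y_i)}{(y_j-y_i)(y_{j+1}-y_{i-1})}.
\end{align*}
Each $V_i[g]$ is a weighted sum of such terms, with elementary corrections at the block boundaries and at the length $\delta_n$.

\end{document}
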